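# Symmetry Breaking in Distributed Stochastic Gradient Descent: A Sharp Step-Size Threshold with Applications in Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long independently initialized agents need to break a symmetry of their common objective, such as the interchangeability of hidden units. The $n$ agents lie on a ring or a $d$-dimensional torus and run distributed stochastic gradient descent with gradient step $a/k$ and consensus step $b/k^{\delta}$. The curvature of the objective is at least $-\mu$. With $\theta=d(1-\delta)/4$, we prove that the time-averaged excess risk of every agent stays bounded away from zero for order $n^{1/(2\min\{a\mu,\theta\})}$ iterations. For double-well objectives with $a\mu\neq\theta$, this order is exact and the plateau has two distinct phases. Below the threshold $a\mu=\theta$, the agents agree on the local maximum. Above it, they neither agree nor become stationary, and a larger $a$ no longer improves the exponent.

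## I. Introduction

Peer-to-peer training lets a network of devices fit a model without pooling data or relying on a server. George, Yang, Bai and Gurram [1] analyze a distributed stochastic gradient descent (SGD) method for this purpose, with separate decaying weights on the gradient and consensus terms. For non-convex objectives and arbitrary initial conditions, they prove that the disagreement and the network-averaged gradient vanish in mean square. They then train ten neural nets on a ring with a gradient step of order $1/k$.

Without a server, it is natural for each agent to draw its own initial weights. The hidden units of a neural net are interchangeable, and random initialization is what makes them different. Averaging many independent draws removes these differences. We therefore ask: *how long does the network need to break the symmetry again, and can a larger gradient step shorten the wait?* The time needed for consensus does not by itself answer this question, because distant agents could settle on different, equally good minimizers.

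Most existing theory addresses other questions. Swenson et al. [2] show that distributed SGD on a fixed network avoids regular saddle points under suitable noise conditions. The bounds in [3]–[5] describe how the topology affects the rate at which gradients become small, but a small gradient does not distinguish a symmetric saddle from a minimizer. Vogels et al. [6] obtain guarantees that remain meaningful on infinite graphs, for convex objectives.

The closest work is that of Badie-Modiri et al. [7]. They observe experimentally that independent initialization causes a plateau whose length grows with $n$, and they explain it through a linear model in which training is replaced by additive noise. Symmetric plateaus of a single learner go back to [8]. The competition between diffusive averaging and an unstable equilibrium is analyzed for the Allen–Cahn equation in [9]. We know of no earlier proof of the plateau length for the nonlinear distributed algorithm, or of the threshold found here.

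We make three contributions:

1. We prove a lower bound on the plateau for general symmetric problems, with any number of weights and any gain $a$.
2. We show that $a\mu=d(1-\delta)/4$ is the exact threshold at which an unbounded network stops converging to the local maximum of a double well.
3. We show that for double wells the lower bound is attained, up to a constant factor, on both sides of the threshold.

The proofs borrow several ideas. The polynomial sensitivity of SGD with steps $a/k$ appears in [10], and exponential barriers are classical in the theory of reaction fronts [11]. Our anti-concentration arguments adapt the perturbative coupling method of [12] and Erdős's use of Sperner's theorem [13].

### A. Notation

The Euclidean norm is $|\cdot|$. For random vectors, $\|X\|_2=(\mathbb E|X|^2)^{1/2}$, $\operatorname{sd}(X)=\|X-\mathbb EX\|_2$, $\operatorname{Var}=\operatorname{sd}^2$, and $\operatorname{Cov}$ is the associated scalar covariance.

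The network is the nearest-neighbor torus $(\mathbb Z/m\mathbb Z)^d$, $m\ge3$, with $n=m^d$ agents and Laplacian $\mathcal L$. The ring is the case $d=1$. Matrices of order $n$ act blockwise on stacked vectors. Positive constants $c,C,K_0$ may change between occurrences. They may depend on the learning problem, the step-size parameters and $d$, but **never on $n$ or on the iteration**.

## II. Distributed Machine Learning with Symmetries

All agents sample from the same distribution and minimize the same risk $f:\mathbb R^{d_w}\to\mathbb R$, so data heterogeneity plays no role in what follows. We normalize $\inf f=0$, which makes $f$ the excess risk.

Let $\Gamma$ be a group of orthogonal matrices that leave $f$ unchanged. Define the symmetric models and their best excess risk by
$$
\mathcal S=\{w:Ow=w\text{ for all }O\in\Gamma\},\qquad \Delta=\inf_{\mathcal S}f .
$$
When $\Delta>0$, successful training has to leave $\mathcal S$. If $\Gamma$ permutes the hidden units of a net, then $\mathcal S$ consists of the nets whose hidden units are all identical.

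## III. Distributed SGD

For $k\ge k_0$, agent $i$ applies the update of [1],
$$
w_i(k+1)=w_i(k)-\beta_k\sum_{j\sim i}\big(w_i(k)-w_j(k)\big)-\alpha_k\,g\big(w_i(k),\xi_i(k)\big). \tag{1}
$$
Starting the count at an integer $k_0\geq1$ plays the role of the time rescaling in the experiments of [1].

### A. Assumptions

**Assumption 1.** The function $f$ is $C^2$, and $\nabla^2f\succeq-\mu I$ for some $\mu>0$. The stochastic gradient satisfies $\mathbb E g(w,\xi)=\nabla f(w)$ and $|g|\le M$, and $g(\cdot,\xi)$ is $M$-Lipschitz. The samples $\xi_i(k)$ are i.i.d. The initial vectors $w_i(k_0)$ are i.i.d., square integrable and independent of the samples.

**Assumption 2.** The step-sizes are $\alpha_k=a/k$ and $\beta_k=b/k^\delta$, where $a,b>0$ and $0\le\delta<1$. Moreover, $\alpha_{k_0}M\le1/4$ and $\beta_{k_0}\le1/(4d)$.

Any gains $a,b$ are allowed once $k_0$ is large enough.

**Assumption 3.** We have $\Delta>0$. For every $O\in\Gamma$, the vector $Ow_i(k_0)$ has the law of $w_i(k_0)$, and the random map $w\mapsto Og(O^\top w,\xi)$ has the law of $w\mapsto g(w,\xi)$.

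The last assumption is used only to prove sharpness.

**Assumption 4 (double well).** Here $d_w=1$, and $f$ is bounded, even and $C^3$, with $|f'''|\le M$ and $f''(0)=-\mu$. Its derivative is negative on $(0,1)$ and positive on $(1,\infty)$. The stochastic gradient is $g(w,\xi)=f'(w)+\xi$, with $\xi$ symmetric and possibly zero. The initial law is $N(0,\sigma^2)$ with $\sigma>0$.

An example is $f(w)=(1-w^2)^2/(1+w^2)^2$, for which $\mu=8$. Assumption 4 implies Assumption 3 with $\Gamma=\{\pm1\}$.

## IV. Convergence Analysis

We first bound the fluctuations of an agent in two ways. Theorem 1 is effective for small gains, while Theorem 2 applies to every gain. Together they give the lower bound of Theorem 3. Theorems 4 and 5 then show that the threshold and the plateau length are exact.

Let $\bar w_k=\frac1n\sum_iw_i(k)$, and let $e_k=(\frac1n\sum_i|w_i(k)-\bar w_k|^2)^{1/2}$ be the disagreement. By translation invariance, the quantities
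$$
R_k=\mathbb Ef(w_i(k)),\qquad G_k=\mathbb E|\nabla f(w_i(k))|^2,\qquad v_k=\operatorname{sd}(w_i(k))
$$
do not depend on $i$. Write $\bar R_K$ and $\bar G_K$ for the arithmetic means of $R_k$ and $G_k$ over $k_0\le k\le K$. Set
$$
\theta=\frac{d(1-\delta)}4,\qquad \kappa=\frac1{2\min\{a\mu,\theta\}},\qquad k_n=\lfloor n^{1/(2\theta)}\rfloor . \tag{2}
$$
These exponents have a simple meaning. Consensus alone shrinks independent fluctuations like $k^{-\theta}$, until they reach the floor $n^{-1/2}$ near iteration $k_n$. Curvature $-\mu$ amplifies them like $k^{a\mu}$.

**Theorem 1.** *Under Assumptions 1–2,*
$$
v_k\le C\big(k^{a\mu-\theta}+k^{-\theta/d}+k^{a\mu}n^{-1/2}\big). \tag{3}
$$
*If $a\mu<\theta$, then also*
$$
\mathbb Ee_k^2\le Ck^{-(\theta-a\mu)/d}\qquad\text{and}\qquad\sum_{k\ge k_0}\alpha_kG_k\le C. \tag{4}
$$

*Proof:* See Appendix B.

The next result rules out different regions settling on different minimizers. Before iteration $k_n$, gradients can stay small only if the agents are close to one deterministic vector.

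**Theorem 2.** *Under Assumptions 1–2, for $k\le k_n$ we have $v_k\le C$ and*
$$
v_k\le C\big(k^{-\min\{\theta,1/2\}}+\bar G_k^{\,\theta/(2+2\theta)}\big). \tag{5}
$$

*Proof:* See Appendix C.

**Theorem 3.** *Under Assumptions 1–3, we have $\mathbb Ew_i(k)\in\mathcal S$ and $R_k\ge\Delta-Mv_k$ for all $k$. Moreover,*
$$
\bar R_K\ge c\qquad\text{whenever }K_0\le K\le c\,n^{\kappa}. \tag{6}
$$

*Proof:* See Appendix D.

For $a\mu<\theta$, the plateau looks like convergence. By (4), the disagreement decays and the weighted gradients are summable, uniformly in $n$. Yet by (3), the agents are close to $\mathcal S$ throughout $1\ll k\ll n^\kappa$. Above the threshold the behavior changes.

**Theorem 4.** *Let Assumptions 1, 2 and 4 hold, with $a\mu>\theta$. There are constants $\epsilon>0$ and $N\geq1$ such that, for every $k_0\le K\le k_n$,*
$$
\mathbb E|w_i(s)|\ge\epsilon\qquad\text{for some }s\in[K/N,K]. \tag{7}
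$$
*Consequently, for $K_0\le K\le ck_n$,*
$$
\bar G_K\ge c\qquad\text{and}\qquad \max_{K/N\le s\le K}\mathbb Ee_s^2\ge c.
$$

*Proof:* See Appendix E.

**Theorem 5.** *Let Assumptions 1, 2 and 4 hold, with $a\mu\ne\theta$. If $n\to\infty$ and $k/n^\kappa\to\infty$, then $R_k\to0$ and $\mathbb Ee_k^2\to0$. Hence, for every sufficiently small fixed $\varepsilon>0$,*
$$
\min\{K:\bar R_K\le\varepsilon\}=\Theta(n^\kappa).
$$

*Proof:* See Appendix F.

**Remark 1.** For fixed $k$ and large $m$, the law of $w_i(k)$ is the same as on the infinite lattice $\mathbb Z^d$. On that lattice, the agents therefore converge in mean square to the *local maximum* of a double well if $a\mu<\theta$, and do not if $a\mu>\theta$. This holds even with persistent gradient noise. Thus saddle avoidance on finite networks [2] does not extend to infinite ones.

## V. Application to Distributed Supervised Learning

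Consider a net with one hidden layer of sigmoid units, sigmoid outputs, bounded inputs and cross-entropy loss, as in [1]. To meet the global bounds of Assumption 1, write each output weight as a fixed multiple of the hyperbolic tangent of a trainable parameter. Let each agent initialize its hidden units, including their outgoing parameters, independently from one square-integrable law.

The problem is then invariant under permutations of the hidden units. A net in $\mathcal S$ sees its input through a single linear feature. Assumption 3 holds whenever distinct hidden units achieve a lower risk than identical ones.

On a ring with the exponent $\delta=1/3$ used in the experiments of [1], we have $\theta=1/6$. Theorem 3 gives a plateau of order at least
$$
n^{\max\{3,\ 1/(2a\mu)\}} .
$$
No fixed gain $a$ brings the exponent below $3$. If $a\mu<1/6$, then during the plateau the agents approach agreement on a net with effectively one hidden unit. With a constant consensus weight, the lower bound is still of order $n^2$ on a ring and $n$ on a two-dimensional torus.

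These bounds use the independence of the initial weights. They do not apply if all agents share one non-symmetric initial vector.

## VI. Conclusion

With gradient steps $a/k$, independently initialized agents on a torus need at least order $n^{1/(2\min\{a\mu,\theta\})}$ iterations to solve a problem whose good solutions break a symmetry. For double wells this order is exact, and $a\mu=\theta$ separates agreement on an unstable point from persistent disagreement. The lower bound holds for any number of weights. The matching upper bound is proved only for scalar double wells with $a\mu\ne\theta$. Heterogeneous data and more slowly decaying gradient steps are not treated.

## Appendix

### A. Useful Lemmas

Call $\omega_i=(w_i(k_0),\xi_i(k_0),\xi_i(k_0+1),\dots)$ the *seed* of agent $i$. Put
$$
W_k=I-\beta_k\mathcal L,\qquad P_{s,k}=W_{k-1}\cdots W_s,\qquad B_{s,k}=\sum_{u=s}^{k-1}\beta_u,
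$$
$$
r_k=k^{(1-\delta)/2},\qquad V_k=1+\max_{s\le k}v_s .
$$
The matrices $W_k$ commute and are symmetric, stochastic and positive semidefinite, with diagonal entries at least $1/2$. We use the following facts without comment:

- $r_k^d=k^{2\theta}$, and $r_k\le m$ for $k\le k_n$.
- $B_{s,k}\ge(k-s)\beta_k$, which is at least $br_k^2/2$ if $s\le k/2$.
- $\sum_{u=s}^{k-1}\alpha_u=a\log(k/s)+O(1)$.

Stacking the weights and the stochastic gradients, (1) gives
$$
\mathbf w_k=P_{s,k}\mathbf w_s-\sum_{u=s}^{k-1}\alpha_uP_{u+1,k}\,\mathbf g_u . \tag{8}
$$

**Lemma 1.** *Let $h(t)^2=\frac1n\sum_\lambda e^{-2t\lambda}$, where $\lambda$ runs over the eigenvalues of $\mathcal L$.*

*(i) Each row of $P_{s,k}$ has norm at most $h(B_{s,k})$, and $h(t)\le C((1+t)^{-d/4}+n^{-1/2})$.*

*(ii) If $k\ge2s$, then $\|e_k\|_2\le C(m/r_k)^2\,(1+\|e_s\|_2+\log(k/s))$.*

*(iii) If $i\sim j$, then $\|w_i(k)-w_j(k)\|_2\le CV_k/r_k$.*

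*Proof:* (i) By translation invariance, each row of a matrix $\phi(\mathcal L)$ has squared norm $\frac1n\sum_\lambda\phi(\lambda)^2$. Also $0\le1-\beta_u\lambda\le e^{-\beta_u\lambda}$. Finally,
$$
h(t)^2=\Big(\frac1m\sum_{j=0}^{m-1}e^{-8t\sin^2(\pi j/m)}\Big)^d\le\min\{1,\ (m^{-1}+Ct^{-1/2})^d\}.
$$

(ii) The spectral gap is $\lambda_2=4\sin^2(\pi/m)\ge16/m^2$. By (8),
$$
e_k\le e^{-\lambda_2B_{s,k}}e_s+M\sum_{u=s}^{k-1}\alpha_ue^{-\lambda_2B_{u+1,k}} .
$$
For the first term and the terms with $u+1\le k/2$, use $e^{-x}\le1/x$. The other terms are bounded by a geometric series with sum at most $C/(k\lambda_2\beta_k)$.

(iii) For $k<2k_0$ the claim is immediate. Otherwise take $s=\lfloor k/2\rfloor$ in (8) and apply $\mathcal L^{1/2}$, which annihilates $\mathbb E\mathbf w_s$. The operator norm of $\mathcal L^{1/2}P_{u,k}$ is at most $C(1+B_{u,k})^{-1/2}$. Hence
$$
\|w_i(k)-w_j(k)\|_2\le\frac{\|\mathcal L^{1/2}\mathbf w_k\|_2}{\sqrt n}\le\frac{Cv_s}{r_k}+\frac Ck\sum_{l=0}^{k}(1+l\beta_k)^{-1/2}\le\frac{CV_k}{r_k}.\qquad\blacksquare
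$$

The next lemma is the main estimate. However unstable the objective is, correlations extend only over distances of order $r_k$. For an integer $\varrho\geq0$, let $Q(i,\varrho)$ be the cube of agents at sup-distance less than $\varrho$ from $i$.

**Lemma 2.** *Let $\varphi$ be $1$-Lipschitz and $Y_i=\varphi(w_i(s))$.*

*(i) $\big\|Y_i-\mathbb E[Y_i\mid\omega_j,\ j\in Q(i,\varrho)]\big\|_2\le CV_se^{-\varrho/r_s}$.*

*(ii) For $p\in\mathbb R^n$, $\operatorname{Var}(\sum_jp_jY_j)\le C\operatorname{sd}(Y_0)V_s\,r_s^d\,|p|^2$.*

*(iii) If $s\le k\le k_n$, then $\operatorname{sd}((P_{s,k}Y)_i)\le C(\operatorname{sd}(Y_0)V_s)^{1/2}(s/k)^\theta$. If $s<k$, the same bound holds with $P_{s+1,k}$.*

*Proof:* (i) Take $i=0$, and resample all seeds outside the cube to obtain a run $w'$. For $x\in\{-\varrho,\dots,\varrho\}^d$, read modulo $m$, let $z_u(x)=\|w_x(u)-w'_x(u)\|_2$. The two runs have the same law, so $z_u\le2V_s$ for $u\le s$. At interior points the seeds agree, so there $z_{k_0}=0$ and
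$$
z_{u+1}\le W_uz_u+M\alpha_uz_u .
$$
With $\Lambda=4(2b+aM)/(1-\delta)$, define
$$
\psi_u(x)=\sum_{l=1}^d\sum_{\pm}\exp\Big(\Lambda-\frac{\varrho\pm x_l}{r_u}\Big).
$$
We claim that $z_u\le2V_s\psi_u$ for $u\le s$. This holds at $u=k_0$, because $\psi_u\ge1$ on the boundary.

For the induction step, only points with $\psi_{u+1}(x)<1$ need attention. Such a point is interior, and all the numbers $(\varrho\pm x_l)/r_{u+1}$ exceed $\Lambda$. Since $r_{u+1}/r_u-1\ge(1-\delta)/(4u)$, it follows that
$$
\psi_u(x)\le e^{-(2b+aM)/u}\,\psi_{u+1}(x).
$$
On the other hand,
$$
W_u\psi_u=\big(1+2\beta_u(\cosh(1/r_u)-1)\big)\psi_u\le(1+2b/u)\psi_u .
$$
These two bounds complete the induction. By conditional Jensen, the left side of (i) is at most $z_s(0)\le4de^\Lambda V_se^{-\varrho/r_s}$.

(ii) If $i$ and $j$ are at sup-distance $t$, their cubes of radius $\lfloor t/2\rfloor$ are disjoint. The conditional expectations in (i) are then independent, so
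$$
|\operatorname{Cov}(Y_i,Y_j)|\le C\operatorname{sd}(Y_0)V_se^{-t/(2r_s)} .
$$
Every absolute row sum of the covariance matrix is thus at most $C\operatorname{sd}(Y_0)V_sr_s^d$.

(iii) If $s+1\le k/2$, use (ii) together with Lemma 1(i), which gives $|p|^2\le Cr_k^{-d}$. Otherwise $s\ge k/4$, and the left side is at most $\operatorname{sd}(Y_0)\le(\operatorname{sd}(Y_0)V_s)^{1/2}$. $\blacksquare$

The remaining lemmas use Assumption 4. Fix a finite horizon, and order the seeds coordinatewise in the variables $w_i(k_0)$ and $-\xi_i(k)$. Since $\alpha_k|f''|\le1/4$, each $w_i(k)$ is an odd, nondecreasing function of these independent symmetric variables.

**Lemma 3.** *Let $\phi$ be an odd nondecreasing function of the seeds of some set of agents, with $|\phi|\le1$. These seeds have versions $\omega^+\ge\omega^-$, defined on one probability space, whose laws have densities $1+\phi$ and $1-\phi$ relative to the original law.*

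*Proof:* Harris's inequality [14] states that bounded nondecreasing functions of independent real variables have nonnegative covariance. Since $\mathbb E\phi=0$, the first law gives every bounded nondecreasing function at least as large a mean as the second. By Strassen's theorem [15], two laws on Euclidean space with this property admit a coordinatewise ordered coupling. $\blacksquare$

**Lemma 4.** *Let the runs $w^\pm$ have ordered seeds. Put $D_k=\mathbf w^+_k-\mathbf w^-_k\ge0$ and*
$$
U^\pm_i(u)=\min\{|w_i^\pm(u)|,2\},\qquad Z_y^\pm=\sum_{u=s}^{k-1}\alpha_u\big(P_{s,u}U^\pm(u)\big)_y .
$$
*Then, for every realization,*
$$
\sum_iD_k(i)\ge c\,(k/s)^{a\mu}\sum_yD_s(y)\,e^{-M(Z_y^++Z_y^-)} . \tag{9}
$$

*Proof:* By the mean value theorem and the ordering of the noise, $D_{u+1}\ge(W_u+\alpha_u\operatorname{diag}q_u)D_u$. Here $q_u(i)$ is a value of $-f''$ between $w_i^-(u)$ and $w_i^+(u)$. Thus $|q_u|\le M$ and $q_u\ge\mu-M(U^+(u)+U^-(u))$.

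Let $X$ be the Markov chain with transition matrices $W_u$ and $X_s=y$, and let $\mathrm E_y$ denote its expectation. Expanding the product of nonnegative matrices gives
$$
\sum_iD_k(i)\ge\sum_yD_s(y)\,\mathrm E_y\prod_{u=s}^{k-1}\Big(1+\frac{\alpha_uq_u(X_u)\mathbf 1\{X_{u+1}=X_u\}}{1-2d\beta_u}\Big).
$$
Apply Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The expectation is then at least
$$
\exp\Big(\sum_u\alpha_u(P_{s,u}q_u)_y-2M^2\sum_u\alpha_u^2\Big),
$$
which gives (9). $\blacksquare$

**Lemma 5.** *Let $\Xi_s=s^{-1/2}+\sum_{k\ge s}\alpha_k\|e_k\|_2$. Given $0<\eta\le1/4$ and $p>0$, there is $\Xi^*>0$ for which the following holds, outside an event of probability $p$, whenever $\Xi_s\le\Xi^*$. If $\eta\le|\bar w_u|\le H$ for some $u\ge s$, then $\big||\bar w_k|-1\big|\le\eta$ for all $k\ge N(\eta,H)\,u$. Neither $\Xi^*$ nor $N(\eta,H)$ depends on $n$.*

*Proof:* Define $x_s=\bar w_s$ and $x_{k+1}=x_k-\alpha_kf'(\bar w_k)$. Each increment of $\bar w_k-x_k$ is the sum of a term bounded by $M\alpha_ke_k$ and a martingale difference bounded by $2M\alpha_k$. Doob's inequality gives $\mathbb E\sup_k|\bar w_k-x_k|\le C\Xi_s$.

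For small $\Xi^*$ we therefore have $M\alpha_s\le\eta/4$ and, with probability at least $1-p$, $\sup_k|\bar w_k-x_k|\le\eta/4$. On this event, whenever $x_k$ lies in $[\eta/2,1-\eta/2]$ or $[1+\eta/2,H+1]$, it moves toward $1$ by at least $c(\eta,H)\alpha_k$ and by at most $\eta/4$. If $\eta\le\bar w_u\le H$, then $x_k$ enters $[1-3\eta/4,1+3\eta/4]$ by iteration $N(\eta,H)u$ and remains there. The negative case is symmetric. $\blacksquare$

### B. Proof of Theorem 1

Resample the seed of one agent $j$ to obtain a run $w'$, and let $z_k(i)=\|w_i(k)-w_i'(k)\|_2$. For $i\ne j$, write $\nabla f(w_i)-\nabla f(w_i')=H(w_i-w_i')$, where $H$ is symmetric with spectrum in $[-\mu,M]$. The matrix $(W_k)_{ii}I-\alpha_kH$ has norm at most $(W_k)_{ii}+\alpha_k\mu$.

Given the past of both runs, the conditional mean of the next difference therefore has $L^2$ norm at most
$$
y=\big((W_k+\alpha_k\mu I)z_k\big)(i),\qquad\text{and}\qquad y\ge z_k(i)/2 .
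$$
The centered part has second moment at most $\alpha_k^2M^2z_k(i)^2\le4\alpha_k^2M^2y^2$. At $i=j$ we use only $|g|\le M$. Thus
$$
z_{k+1}\le(1+2\alpha_k^2M^2)(W_k+\alpha_k\mu I)z_k+2M\alpha_k\mathbf 1_{\{j\}},\qquad z_{k_0}\le C\mathbf 1_{\{j\}} .
$$
The eigenvalues of $W_k+\alpha_k\mu I$ satisfy $0\le1-\beta_k\lambda+\alpha_k\mu\le e^{-\beta_k\lambda+\alpha_k\mu}$. As in Lemma 1(i), we obtain
$$
|z_k|\le Ck^{a\mu}h(B_{k_0,k})+C\sum_{s=k_0}^{k-1}\frac1s\Big(\frac ks\Big)^{a\mu}h(B_{s+1,k}).
$$
The first term and the terms with $s+1\le k/2$ total at most $Ck^{a\mu}(k^{-\theta}+n^{-1/2})$. The others total at most
$$
\frac Ck\sum_{l=0}^k\big((1+l\beta_k)^{-1/4}+n^{-1/2}\big)\le C(k^{-\theta/d}+n^{-1/2}).
$$
The Efron–Stein inequality [14] bounds the variance of a function of independent variables by half the sum of its mean squared changes when one variable is resampled. With translation invariance, it gives $v_k^2\le\frac12|z_k|^2$. This proves (3).

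Now let $a\mu<\theta$. If $n\ge k^{\theta+a\mu}$, the first bound in (4) follows from (3) and $\|e_k\|_2\le v_k$. Otherwise $(m/r_k)^2\le k^{-2(\theta-a\mu)/d}$, and it follows from Lemma 1(ii) with $s=k_0$. The iterations $k<2k_0$ are absorbed in the constant.

Finally, the descent lemma gives
$$
\mathbb Ef(\bar w_{k+1})\le\mathbb Ef(\bar w_k)-\frac{\alpha_k}2\mathbb E|\nabla f(\bar w_k)|^2+\frac{\alpha_kM^2}2\mathbb Ee_k^2+\frac{\alpha_k^2M^3}2 .
$$
Summing over $k$ and using $G_k\le2\mathbb E|\nabla f(\bar w_k)|^2+2M^2\mathbb Ee_k^2$ proves the second bound. $\blacksquare$

### C. Proof of Theorem 2

Let $k\le k_n$. Use (8) from time $k_0$, and split each stochastic gradient into $\nabla f(w_j(s))$ and noise.

By Lemma 1(i), the initial term has standard deviation at most $Ck^{-\theta}$. The noise terms are orthogonal across agents and iterations, so their total variance is at most
$$
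M^2\sum_s\alpha_s^2h(B_{s+1,k})^2\le C(k^{-2\theta}+k^{-1}).
$$
For each gradient term we have both the bound $\sqrt{G_s}$ and Lemma 2(iii), applied to the bounded function $\varphi=\nabla f/M$. Hence
$$
v_k\le Ck^{-\min\{\theta,1/2\}}+C\sum_{s=k_0}^{k-1}\frac1s\min\Big\{\sqrt{G_s},\ \sqrt{V_s}\,\Big(\frac sk\Big)^{\theta}\Big\}. \tag{10}
$$
The second entry of the minimum gives $V_k\le C+C\sqrt{V_k}$. Since $V_k$ is finite, $V_k\le C$.

For $A\ge1$, split the sum in (10) at $s=k/A$. It is at most $CA^{-\theta}+CA\sqrt{\bar G_k}$. If $0<\bar G_k\le1$, the choice $A=\bar G_k^{-1/(2+2\theta)}$ proves (5). If $\bar G_k=0$ the sum vanishes, and if $\bar G_k>1$ then (5) follows from $v_k\le C$. $\blacksquare$

### D. Proof of Theorem 3

By Assumption 3, the process $(Ow_i(k))_{i,k}$ has the law of $(w_i(k))_{i,k}$ for every $O\in\Gamma$. Hence $\mathbb Ew_i(k)\in\mathcal S$. Since $f$ is $M$-Lipschitz, $R_k\ge\Delta-Mv_k$.

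If $a\mu<\theta$, then (3) gives $R_k\ge\Delta/2$ for $K_0\le k\le cn^{1/(2a\mu)}$. This proves (6) after enlarging $K_0$.

If $a\mu\ge\theta$, let $2k_0\le K\le k_n$. Some $k\in[K/2,K]$ has $R_k\le2\bar R_K$. Smoothness and $f\geq0$ give $G_s\le2MR_s$, so $\bar G_k\le C\bar R_K$. By (5),
$$
\Delta\le2\bar R_K+CK^{-\min\{\theta,1/2\}}+C\bar R_K^{\,\theta/(2+2\theta)} .
$$
For $K\ge K_0$, this forces $\bar R_K\ge c$. $\blacksquare$

### E. Proof of Theorem 4

Choose $0<\epsilon\le1$ with $\epsilon\le\mathbb E|w_0(k_0)|$ and $2aM\epsilon<a\mu-\theta$. Given $K\le k_n$, let $s\le K$ be the last iteration with $\mathbb E|w_0(s)|\ge\epsilon$, and put $T=\log(K/s)$. We must bound $T$. By Theorem 2, $V_K\le C$.

Apply Lemma 3 to all the seeds, with $\phi=\varphi(w_0(s))$ and $\varphi(x)=x/(1+|x|)$. The resulting ordered runs satisfy $\mathbb ED_u(i)=2\operatorname{Cov}(\phi,w_i(u))$. We estimate $\sum_i\mathbb ED_K(i)$ from both sides.

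*Upper bound.* Translation invariance, Cauchy–Schwarz and Lemma 2(ii) give
$$
\sum_i\mathbb ED_K(i)=\frac2n\operatorname{Cov}\Big(\sum_j\varphi(w_j(s)),\sum_iw_i(K)\Big)\le C(r_sr_K)^{d/2}=Cr_s^de^{\theta T}. \tag{11}
$$

*The difference at time $s$.* The function $x^2/(1+x)$ is convex and increasing for $x\ge0$, so $\mathbb ED_s(0)\ge\epsilon^2$. By Lemma 1(iii), $\mathbb ED_s(y)\ge\epsilon^2/2$ for all $y$ within distance $cr_s$ of $0$. There are at least $cr_s^d$ such agents. Since both densities are at most $2$, we also have $\|D_s(y)\|_2\le C$.

*The exponent in Lemma 4.* Define $U$ and $Z_y$ as in that lemma, with $k=K$, for a run with the original law. By the choice of $s$, $\mathbb EZ_y\le a\epsilon T+C$. For $s\le u\le u'<K$, translation invariance and the symmetry of the matrices give
$$
\operatorname{Cov}\big((P_{s,u}U(u))_y,(P_{s,u'}U(u'))_y\big)=\operatorname{Cov}\big((P_{s,u}^2P_{u,u'}U(u))_y,\,U_y(u')\big).
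$$
Averaging by $P_{s,u}^2$ does not increase the standard deviation. By Lemma 2(iii), this covariance is therefore at most $C(u/u')^\theta$. Summing over $u,u'$ yields $\operatorname{Var}Z_y\le C(1+T)$. The bound on the densities then gives
$$
\|Z_y^\pm-\mathbb EZ_y\|_2\le C\sqrt{1+T}.
$$

*Lower bound.* For each $y$ found above, apply Jensen's inequality under the probability measure with density $D_s(y)/\mathbb ED_s(y)$. This density is bounded in $L^2$, so Cauchy–Schwarz gives
$$
\mathbb E\big[D_s(y)e^{-M(Z_y^++Z_y^-)}\big]\ge c\exp\big(-2aM\epsilon T-C\sqrt{1+T}\big).
$$
Insert this in (9) and compare with (11). The result is
$$
(a\mu-\theta-2aM\epsilon)\,T\le C\sqrt{1+T}.
$$
Thus $T$ is bounded, which proves (7).

By symmetry $\mathbb Ew_i(s)=0$, so $v_s\ge\epsilon$. For $K\ge K_0$, (5) then gives $\bar G_s\ge c$, and hence $\bar G_K\ge c$. Finally, Lemma 2(ii) gives
$$
\mathbb Ee_s^2=v_s^2-\operatorname{Var}\bar w_s\ge\epsilon^2-Cs^{2\theta}/n,
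$$
which is at least $\epsilon^2/2$ for $K\le ck_n$. $\blacksquare$

### F. Proof of Theorem 5

The disagreement tends to zero by (4) if $a\mu<\theta$. If $a\mu>\theta$, it does so by Theorem 2 and Lemma 1(ii) with $s=k_n$.

Fix $p>0$ and $0<\eta\le\mu/(4M)$, noting that $\mu\le M$. We will find $N'$ such that, for all large $n$, with probability at least $1-5p$,
$$
\big||\bar w_k|-1\big|\le\eta\qquad\text{for all }k\ge N'n^\kappa . \tag{12}
$$
This suffices. Indeed, $f$ is bounded, $f(\pm1)=0$ and $R_k\le\mathbb Ef(\bar w_k)+M\|e_k\|_2$, so $R_k\to0$. Boundedness also gives $\bar R_K\to0$ as $K/n^\kappa\to\infty$. The matching lower bound is Theorem 3, together with $R_{k_0}>0$ for the values $K<K_0$.

**Case $a\mu<\theta$.** Let $K=\lceil N_1n^\kappa\rceil$. Let $\tau$ be the first iteration with $|\bar w_\tau|\ge\eta$, and let $S=\{\tau>K\}$. Writing $\bar\xi_u$ for the average noise, we have, for $u<\tau$,
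$$
|\bar w_{u+1}|\ge|\bar w_u|+\tfrac\mu2\alpha_u|\bar w_u|-M\alpha_ue_u-\alpha_u\operatorname{sign}(\bar w_u)\bar\xi_u .
$$
Sum up to $\tau\wedge K$ and take expectations. We have $|\bar w_{\tau\wedge K}|-|\bar w_{k_0}|\le1$, and $\sum_u\alpha_u\|e_u\|_2\le C$ by (4). Therefore
$$
\mathbb E\Big[\mathbf 1_S\sum_{u<K}\alpha_u(|\bar w_u|+e_u)\Big]\le C. \tag{13}
$$

Now add $\gamma/\sqrt n$ to every initial weight, where $0<\gamma\le1$, and keep the same samples. Call the new run $w'$ and its corresponding event $S'$. Its law is within total variation distance $\gamma/\sigma$ of the original law. It also satisfies (13), because the bound on the disagreement depends on the initial law only through its variance.

On $S\cap S'$, Lemma 4 with $s=k_0$ and Jensen's inequality over $y$ give
$$
2\eta\ge\bar w'_K-\bar w_K\ge c\,\gamma N_1^{a\mu}\exp\Big(-M\sum_{u<K}\alpha_u(|\bar w_u|+e_u+|\bar w_u'|+e_u')\Big).
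$$
By (13) and Markov's inequality, $\mathbb P(S\cap S')\to0$ as $N_1\to\infty$, uniformly in $n$.

Let $F$ be the set of runs whose average is at least $+\eta$ at some iteration up to $K$. Monotonicity shows that $w'\in F$ on each of the disjoint events $\{w\in F\}$ and $S\setminus S'$. Hence
$$
\mathbb P(S)\le\mathbb P(w'\in F)-\mathbb P(w\in F)+\mathbb P(S\cap S')\le\gamma/\sigma+\mathbb P(S\cap S').
$$
Choose $\gamma$ and then $N_1$ so that $\mathbb P(S)\le2p$.

By (4), there is a fixed $s$ with $\Xi_s\le\Xi^*$. Lemma 2(ii) gives $\mathbb P(\tau\le s)\le p$ for large $n$. When $\tau>s$, we have $\eta\le|\bar w_\tau|\le1$. Lemma 5 now proves (12).

**Case $a\mu>\theta$.** Put $k_1=N_1k_n$ and $k_2=N_2k_1$, with integers $N_1,N_2\ge2$. By Lemma 1(ii), we can fix $N_1$ so that $\Xi_{k_1}\le\min\{p,\Xi^*\}$. Define
$$
S=\Big\{|\bar w_u|<\eta\ \text{ for }k_1\le u\le k_2,\quad \sum_{u=k_1}^{k_2}\alpha_ue_u\le1\Big\}.
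$$
We show that $\mathbb P(S)\le2p$ for a suitable $N_2$. The idea is to represent the randomness by independent signs in such a way that $S$ becomes an antichain.

*Independent cubes.* Let $J$ and $A$ be large integers, to be fixed below. For large $n$, (7) provides an iteration $s$ with
$$
c(J,A)\,k_n\le s\le k_n,\qquad \mathbb E|w_i(s)|\ge\epsilon,
$$
such that the torus contains $J$ disjoint cubes $Q_1,\dots,Q_J$ of radius $\lceil Ar_s\rceil$.

Let $I_j$ be the set of agents within distance $c_1r_s$ of the center of $Q_j$. Let $Y_j$ be the average of $w_i(s)$ over $I_j$, and let $\hat Y_j$ be its conditional expectation given the seeds in $Q_j$. By Lemma 1(iii), a small $c_1\leq1$ ensures $\mathbb E|Y_j|\ge3\epsilon/4$. By Lemma 2(i), $\|Y_j-\hat Y_j\|_2\le Ce^{-A}$.

The function $\hat Y_j$ is odd and nondecreasing, with $\|\hat Y_j\|_2\le C$. For large $A$, the Paley–Zygmund inequality therefore gives $\mathbb P(\hat Y_j\ge\epsilon/4)\ge c_2$, where $c_2$ does not depend on $J$ or $A$.

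*Random signs.* Apply Lemma 3 independently in each cube, with $\phi=\operatorname{sign}\hat Y_j$, to obtain ordered seeds $\omega_{Q_j}^\pm$. Almost surely $\hat Y_j(\omega^-_{Q_j})\le0$. Call $Q_j$ *good* if $\hat Y_j(\omega^+_{Q_j})\ge\epsilon/4$. The cubes are good independently, each with probability at least $c_2$.

Draw the seeds outside the cubes once. For $\nu\in\{-,+\}^J$, let $w^\nu$ be the run that uses $\omega_{Q_j}^{\nu_j}$ in $Q_j$. When $\nu$ is uniform and independent of everything else, $w^\nu$ has the original law. By Chebyshev's inequality, outside an event of probability $CJ2^Je^{-2A}$,
$$
|Y_j-\hat Y_j|\le\epsilon/16\qquad\text{for every }j\text{ and every run }w^\nu .
$$
Assume this holds. If $\nu'\ge\nu$ and the two differ in a good cube $Q_j$, then $Y_j$ increases by at least $\epsilon/8$, and no weight decreases. Hence
$$
\bar w^{\nu'}_s-\bar w^\nu_s\ge\frac{\epsilon|I_j|}{8n}\ge c(J,A). \tag{14}
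$$

*The antichain.* Suppose that both of these runs belong to $S$. For $u\ge k_1$, the rows of $P_{s,u}$ have norm at most $Cn^{-1/2}$. Each run therefore satisfies $(P_{s,u}U(u))_y\le|\bar w_u|+Ce_u$. For $s\le u<k_1$, use $U\le2$. Lemma 4 and (14) give
$$
2\eta\ge\bar w^{\nu'}_{k_2}-\bar w^\nu_{k_2}\ge c(J,A,N_1)\,N_2^{a(\mu-2M\eta)} .
$$
This is impossible for large $N_2$.

Thus, once the signs of the other cubes are fixed, the sign patterns of the good cubes that lead to $S$ form an antichain. Sperner's theorem states that an antichain in $\{-,+\}^t$ has at most $\binom t{\lfloor t/2\rfloor}$ elements, and this number is at most $2^t/\sqrt{t+1}$. Averaging over the binomial number $t$ of good cubes gives
$$
\mathbb P(S)\le(c_2J)^{-1/2}+CJ2^Je^{-2A}.
$$
Choose $J$, then $A$, then $N_2$, so that $\mathbb P(S)\le2p$.

The sum in the definition of $S$ exceeds $1$ with probability at most $\Xi_{k_1}\le p$. So, with probability at least $1-3p$, we have $|\bar w_u|\ge\eta$ for some $u\in[k_1,k_2]$. Since $\|\bar w_{k_n}\|_2\le C$ and $|g|\le M$, there is a constant $H$ with $\max_{k_1\le u\le k_2}|\bar w_u|\le H$ outside an event of probability $p$. Lemma 5, started at $k_1$, proves (12). $\blacksquare$
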